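# Power Series Composition in Border Complexity $O(\mathsf M(n))$, and Fast D-finite Change of Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Kinoshita and Li composes two power series at precision $n$ in $O(\mathsf M(n)\log n)$ operations, where $\mathsf M(n)$ is the cost of a product. We remove the logarithm in the sense of border complexity, where the result need only be reached as a limit: over any field, composition and reversion have border complexity $O(\mathsf M(n))$. So do the conversions between monomials and any Sheffer or Boas–Buck basis.

A second deformation gives exact algorithms. In characteristic zero, the $N\times N$ coefficient matrix of a fixed D-finite series in any number of variables can be applied to a vector in $O(\mathsf M(N)\log N)$ operations. If it is invertible and lexicographically triangular, its inverse can be applied in $O(\mathsf M(N)\log^2N)$ operations.

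**Keywords:** composition, border complexity, basis conversion, D-finite series.

## 1. Introduction

Thanks to Newton iteration, the inverse, logarithm and exponential of a power series cost no more than a product, up to a constant factor. No such result is known for composition. Bostan, Salvy and Schost [6] obtained one for a class of special inner series, and derived fast conversions for polynomial families with suitable generating series.

Two questions remain. Is general composition really harder than multiplication? And which generating series lead to quasi-linear conversions? We answer the first one negatively for border complexity. For the second, we show that D-finiteness is enough, in any number of variables.

**Composition.** Let $\mathbb K$ be a field and $\mathbb K[x]_n$ the space of polynomials of degree less than $n$. Following [6], we write
$$\mathsf{Eval}_n(.,g):\ A\in\mathbb K[x]_n\mapsto A(g)\bmod x^n .$$
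Brent and Kung [9] computed this map in $O(\sqrt{n\log n}\,\mathsf M(n))$ operations, and Kinoshita and Li [17] in $O(\mathsf M(n)\log n)$. The cost $O(\mathsf M(n))$ is reached in [6] when $g$ is a fixed composite of Möbius maps, powers and roots. It is not known for $g=\exp(x)-1$.

Let $\Phi$ be a tuple of rational functions of inputs $X$. A straight-line program with constants in $\mathbb K(\varepsilon)$ *approximates* $\Phi$ if its outputs, as elements of $\mathbb K(X)(\varepsilon)$, have no pole at $\varepsilon=0$ and take the value $\Phi$ there. The least length of such a program is the *border complexity* of $\Phi$ (see [10, 11]).

In §2 we prove that composition and reversion have border complexity $O(\mathsf M(n))$. Both series are inputs, there is no precomputation, and the field is arbitrary. Over $\mathbb C$, this gives composition to any accuracy with a number of arithmetic operations that does not depend on the accuracy. It does not lower the exact or the bit complexity.

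The result has a consequence for exact computation as well. In characteristic zero, no straight-line program reduces multipoint evaluation or modular composition to $o(\log n)$ compositions and products of size $O(n)$, even if linear operations are free.

**Change of basis.** To a series $\mathbf F=\sum F_{i,j}x^it^j$, the article [6] attaches the map $\mathsf{Eval}_n(.,\mathbf F,t)$ with matrix $[F_{i,j}]_{i,j<n}$. When $\mathbf F$ generates a polynomial basis, this is the conversion to monomials. For the Boas–Buck series $u(x)v(t)f(g(x)h(t))$, we obtain border complexity $O(\mathsf M(n))$ under the non-degeneracy conditions of [6], without assuming any special form for $g$ and $h$.

**D-finite series.** The same map makes sense when $x$ and $t$ are $d$-tuples of variables; its matrix then has size $N=n^d$. Recall that $\mathbf F$ is *D-finite* if its partial derivatives span a finite-dimensional space over $\mathbb K(x,t)$. For every fixed D-finite $\mathbf F$ in characteristic zero, §3 gives an exact algorithm of cost $O(\mathsf M(N)\log N)$. Triangular systems cost one more logarithmic factor. No assumption is made on singularities.

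**Deformations.** Both results rest on a perturbation. Multiplication by $1+g$, with $g(0)=0$, has a single eigenvalue. Combined with the scaling $x\mapsto qx$, it has eigenvalues $1,q,\dots,q^{n-1}$, and it is diagonalized by another multiplication. Polynomials in this operator are therefore cheap, and we let $q$ tend to 1.

For D-finite series, the obstacle is that recurrences break down along hyperplanes. We move the indices off these hyperplanes by $\varepsilon$. This time the poles in $\varepsilon$ have bounded order, so the limit can be computed exactly at constant overhead.

**Previous work.** Writing a twisted power as a quotient $U(q^jx)/U(x)$ is the basic device of Garsia's $q$-Lagrange inversion [13]. Our limit formula is also a formal relative of the approximation operators of Ismail and May [16]. Bini [4] perturbed triangular Toeplitz matrices into diagonalizable ones in order to invert them. Our subroutines for $q$-difference equations and geometric progressions are special cases of [5] and [2, 8]. To our knowledge, the consequence for the complexity of composition is new. Andrews, Kumar and Rai [3] proved that *modular* composition has nearly linear border complexity; §2.4 shows that this problem is strictly harder than ours in the nonscalar measure.

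For $d=1$, the D-finite bound follows from known divide-and-conquer methods for recurrences [7, 12, 21]. We know of no general quasi-linear algorithm for $d\ge2$. The recurrences of §3.3 belong to the theory of Ore and Sato (see [1]) and of Loeser and Sabbah [19]; we prove the form that we need.

**Conventions.** The multiplication time $\mathsf M$ satisfies the usual conditions of [14, Chap. 8]: $\mathsf M(n)/n$ is non-decreasing and $\mathsf M(mn)\le m^2\mathsf M(n)$. A *nonscalar* operation is a product of two non-constants or a division by a non-constant.

## 2. Composition

The field $\mathbb K$ is arbitrary, except in §2.4. We write $\mathsf{Mul}(P)$ for multiplication by $P$ modulo $x^n$, and $\Delta(s_k)$ for the diagonal map $x^k\mapsto s_kx^k$. The transpose $\mathsf{Mul}^t(P)$ is a multiplication between two reversals. We set
$$q=1+\varepsilon,\qquad \varphi_k=\prod_{i=1}^k(q^i-1),\qquad \mathrm e_q(x)=\sum_{k<n}\frac{x^k}{\varphi_k}.$$
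The $\varphi_k$ are non-zero in $\mathbb K(\varepsilon)$ in every characteristic.

### 2.1 Twisted evaluation

Suppose first that $g(0)=0$. Let $\sigma$ be the operator $P(x)\mapsto P(qx)$, and put
$$L=(1+g)\,\sigma,\qquad Q_j(y)=\prod_{i=0}^{j-1}(y-q^i).$$
For $A=\sum_{j<n}a_jx^j$, we define
$$\mathsf{Eval}^q_n(A,g)=\sum_{j<n}a_j\,Q_j(L)(1)\ \bmod x^n. \tag{1}$$
Its coefficients are polynomials in $q$ and in the coefficients of $A$ and $g$. At $q=1$, the operator $L$ is multiplication by $1+g$ and $Q_j(y)=(y-1)^j$. Hence (1) specializes to $A(g)\bmod x^n$.

**Lemma 1.** *A series $U=\sum U_kx^k$ such that $U_0=1$ and $\sigma(U)=(1+g)U\bmod x^n$ can be computed in $O(\mathsf M(n))$ operations, dividing only by the constants $q^k-1$.*

**Proof.** Suppose that $U(0)=1$ and that $E=(1+g)U/\sigma(U)-1$ is zero modulo $x^m$. This holds for $U=1$ and $m=1$. Let
$$W=\sum_{m\le k<2m}\frac{E_k}{q^k-1}\,x^k .$$
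Then $1+\sigma(W)=1+W+E=(1+W)(1+E)$ modulo $x^{2m}$. Thus $U(1+W)$ satisfies the equation modulo $x^{2m}$.

The step uses $O(1)$ products and the inverse of a series with constant term 1, so it costs $O(\mathsf M(m))$. We sum over $m=1,2,4,\dots$ ∎

**Proposition 1.** *For $g(0)=0$ and $U$ as above,*
$$\mathsf{Eval}^q_n(.,g)=\mathsf{Mul}(1/U)\circ\Delta(\varphi_kU_k)\circ\mathsf{Mul}(\mathrm e_q)\circ\Delta\big(q^{k(k-1)/2}\big). \tag{2}$$

**Proof.** We work modulo $x^n$. For every $P$ we have $U^{-1}\sigma(UP)=(1+g)\sigma(P)$, that is, $L=U^{-1}\sigma U$. Since $\sigma(x^k)=q^kx^k$,
$$Q_j(L)(1)=U^{-1}\sum_k Q_j(q^k)\,U_kx^k .$$
Now $Q_j(q^k)=0$ for $j>k$, and $Q_j(q^k)=q^{j(j-1)/2}\varphi_k/\varphi_{k-j}$ for $j\le k$. Multiplying by $a_j$ and summing gives
$$\mathsf{Eval}^q_n(A,g)=U^{-1}\sum_k\varphi_kU_k\,x^k\sum_{j\le k}\frac{q^{j(j-1)/2}a_j}{\varphi_{k-j}},$$
which is (2). ∎

### 2.2 The algorithm

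Figure 1 spells out the factorization (2).

> $\mathsf{Eval}^q(A,g,n)$, for $g(0)=0$
>
> 1. Solve $U(qx)=(1+g)U(x)\bmod x^n$, with $U(0)=1$.
> 2. $B=\mathrm e_q\cdot\sum_{j<n}q^{j(j-1)/2}a_jx^j\bmod x^n$.
> 3. $C=\sum_{k<n}\varphi_kU_kB_kx^k$.
> 4. Return $C/U\bmod x^n$.
>
> **Figure 1:** Twisted evaluation.

**Example.** For $n=3$, we find $U_1=g_1/\varepsilon$ and $\varphi_2U_2=g_1^2+\varepsilon g_2$. The poles cancel in the last step, and the output is
$$a_0+a_1g_1\,x+\big(a_1g_2+(1+\varepsilon)\,a_2(g_1^2+\varepsilon g_2)\big)x^2 .$$

**Constant terms.** To allow $g(0)\neq0$, we use the $q$-analogue of the Taylor shift of [2]:
$$\mathsf{Shift}^q_c=\Delta(1/\varphi_k)\circ\mathsf{Mul}^t\big(\mathrm e_q(cx)\big)\circ\Delta(\varphi_k). \tag{3}$$
For $i\le j$, its entry $(i,j)$ is $c^{j-i}$ times the Gaussian binomial coefficient $\varphi_j/(\varphi_i\varphi_{j-i})$. The latter is a polynomial in $q$ with value $\binom ji$ at $q=1$. So (3) specializes to $A\mapsto A(x+c)$. For general $g$ we set
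$$\mathsf{Eval}^q_n(.,g)=\mathsf{Eval}^q_n(.,g-g(0))\circ\mathsf{Shift}^q_{g(0)} .$$

**Theorem 1 (Composition).** *Over any field $\mathbb K$, there is a division-free program of length $O(\mathsf M(n))$, with constants in $\mathbb K(\varepsilon)$, that takes $A,g\in\mathbb K[x]_n$ as inputs and returns*
$$\big(A(g)\bmod x^n\big)+\varepsilon R,$$
*where the coefficients of $R$ are polynomials in $\varepsilon$ and the inputs. There is also a program with this output that uses only $O(n)$ nonscalar operations. Both statements hold for the transposed map $\mathsf{Eval}^t_n(.,g)$.*

**Proof.** We compute $\mathsf{Eval}^q_n(A,g)$, which has the stated form by (1) and (3). The series $U$ and $1/U$ cost $O(\mathsf M(n))$, by Lemma 1 and Newton iteration. Each factor in (2) and (3) costs at most $\mathsf M(n)+O(n)$. For the transposed map, we transpose these factors and apply them in the opposite order.

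The field $\mathbb K(\varepsilon)$ is infinite. By evaluation and interpolation, a product at precision $m$ therefore takes $O(m)$ nonscalar operations, and the same analysis gives a total of $O(n)$. ∎

The constants $q^k$, $q^{k(k-1)/2}$, $1/(q^k-1)$ and $\varphi_k^{\pm1}$ are obtained from $\varepsilon$ in $O(n)$ operations.

The nonscalar bound is optimal up to a constant factor. Indeed, the monomials $a_1g_i$ show that the coefficients of $x,\dots,x^{n-1}$ in $A(g)$ are linearly independent modulo affine forms. Any approximation inherits this property, so it needs $n-1$ nonscalar operations.

**Accuracy.** Let $\mathbb K=\mathbb C$, $g(0)=0$ and $0<q<1$, and write $\|\cdot\|$ for the sum of the moduli of the coefficients. For $i<n$, the operator $L-q^i=g\sigma+(\sigma-q^i)$ has norm at most $1+\|g\|$. Its distance to multiplication by $g$ is at most $n(1-q)(1+\|g\|)$. Replacing the factors of $Q_j(L)$ one at a time gives
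$$\|\mathsf{Eval}^q_n(A,g)-\mathsf{Eval}_n(A,g)\|\le(1-q)\,n^2\,(1+\|g\|)^n\,\|A\| .$$

### 2.3 Inverse map

A single parameter $\varepsilon$ suffices for any number of successive compositions.

**Lemma 2.** *Let a program compute $\Phi$ exactly, with calls to maps $\mathsf{Eval}_m$ and $\mathsf{Eval}^t_m$. If each call is replaced by its twisted version, the new program approximates $\Phi$.*

**Proof.** The elements of $\mathbb K(X)(\varepsilon)$ without a pole at $0$ form a local ring, on which evaluation at $0$ is a morphism. The twisted maps are polynomial in $\varepsilon$ and their arguments. By induction, each result of the calling program lies in this ring and specializes to its exact counterpart. In particular, each divisor has a non-zero specialization and is a unit. ∎

**Theorem 2 (Inverse).** *Over any field, the following have border complexity $O(\mathsf M(n))$, with $g$ as an input: the compositional inverse of $g$ modulo $x^n$, when $g(0)=0$ and $g'(0)\ne0$; and the map $\mathsf{Eval}_n^{-1}(.,g)$, when $g'(0)\neq0$. The only non-constant divisor is $g'(0)$.*

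**Proof.** Let $g(0)=0$. Starting from $\tilde g=x/g'(0)$, the iteration
$$\tilde g\leftarrow\tilde g-\frac{g(\tilde g)-x}{g'(\tilde g)}$$
doubles the precision to which $g(\tilde g)=x$ holds [9]. A step at precision $m$ takes two compositions and $O(\mathsf M(m))$ other operations. The first claim follows from Theorem 1 and Lemma 2. By (2), twisted evaluation preserves the constant term, so the series that we invert still have constant term $g'(0)$.

In general, let $\tilde g$ be the compositional inverse of $g-g(0)$. The inverse of $\mathsf{Eval}_n(.,g)$ is $\mathsf{Eval}_n(.,x-g(0))\circ\mathsf{Eval}_n(.,\tilde g)$. ∎

### 2.4 Problems that are harder than composition

We compare composition with three problems, in which all the data are inputs:

- **(a)** evaluate $A\in\mathbb K[x]_n$ at $n$ points;
- **(b)** compute $A(g)\bmod P$, for $A,g\in\mathbb K[x]_n$ and $P$ monic of degree $n$;
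- **(c)** expand $\sum_{i<n}a_iP_i$ on monomials, where $P_{-1}=0$, $P_0=1$ and $P_i=(\alpha_ix+\beta_i)P_{i-1}+\gamma_iP_{i-2}$.

**Corollary 1.** *In characteristic zero, let a straight-line program solve (a), (b) or (c) exactly. If it calls composition or reversion at precisions $n_1,\dots,n_k$ and performs $s$ other nonscalar operations, then $s+n_1+\dots+n_k=\Omega(n\log n)$.*

**Proof.** By Theorem 1, Lemma 2 and the iteration of Theorem 2, the problem can be approximated with $s'=O(s+\sum n_i)$ nonscalar operations.

We use Strassen's degree bound [22; 11, Chap. 8]: if $m$ algebraically independent rational functions of $m$ variables are computed with $s'$ nonscalar operations, they generate a subfield of index at most $2^{s'}$.

This bound extends to approximations (compare [15]). Let $\Phi_\varepsilon$ approximate such a tuple $\Phi$, and let $w_1,\dots,w_\delta\in\mathbb K(X)$ be linearly independent over $\mathbb K(\Phi)$. Suppose that $\sum p_i(\varepsilon,\Phi_\varepsilon)w_i=0$ for polynomials $p_i$ that are not all zero. We may assume that they are not all divisible by $\varepsilon$, and setting $\varepsilon=0$ gives a contradiction. Hence $\Phi_\varepsilon$ is algebraically independent, and its index is at least that of $\Phi$.

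It remains to bound the indices from below. In each case we keep some inputs as variables and adjoin the others to the base field.

For (a), the variables are the points, and the index is $(n-1)^n$. For (b), the variables are the coefficients of $g$. After adjoining the roots of $P$, linear changes of inputs and outputs bring us back to (a).

For (c), the variables are $\beta_1,\dots,\beta_{n-1}$. For $1\le r<n$, the coefficient of $x^{n-1-r}$ has degree $r$ in them. Its leading form is a non-zero multiple of the $r$th elementary symmetric function of the $\beta_i/\alpha_i$. These forms have no common zero except the origin, so the index is $(n-1)!$ by Bézout's theorem. ∎

## 3. Change of Basis

### 3.1 Boas–Buck series

We first remove the restrictions on the form of $g$ and $h$ from [6, Theorem 3], at the price of passing to border complexity.

**Theorem 3.** *Let $\mathbf F=u(x)v(t)f(g(x)h(t))$, with $g(0)=0$ or $h(0)=0$, where the first $n$ coefficients of the five series are inputs. Over any field, $\mathsf{Eval}_n(.,\mathbf F,t)$ has border complexity $O(\mathsf M(n))$. So does its inverse, provided that $u(0)$, $v(0)$, $g'(0)$, $h'(0)$ and $f_0,\dots,f_{n-1}$ are non-zero.*

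**Proof.** For $i,j<n$, the coefficient of $x^it^j$ in $f(g(x)h(t))$ is $\sum_{k<n}f_k\,[x^i]g^k\,[t^j]h^k$. This gives the factorization of [6]:
$$\mathsf{Eval}_n(.,\mathbf F,t)=\mathsf{Mul}(u)\circ\mathsf{Eval}_n(.,g)\circ\Delta(f_k)\circ\mathsf{Eval}^t_n(.,h)\circ\mathsf{Mul}^t(v).$$
We apply Theorem 1 and Lemma 2. For the inverse, we invert each factor, using the formula for $\mathsf{Eval}_n^{-1}$ from the proof of Theorem 2 and its transpose. ∎

The outputs are polynomials in $\varepsilon$, the inputs and the inverses of the quantities listed. The limit is therefore correct at every admissible input.

### 3.2 D-finite series

From now on $\mathbb K$ has characteristic zero, and all algorithms are exact.

**Theorem 4.** *Fix a D-finite series $\mathbf F=\sum F_{i,j}x^it^j$ in $x=(x_1,\dots,x_d)$ and $t=(t_1,\dots,t_d)$. Let $N=n^d$, and let $\mathbf F_n$ be the matrix $[F_{i,j}]$ with $i,j\in\{0,\dots,n-1\}^d$.*

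1. *The product of $\mathbf F_n$ by a vector takes $O(\mathsf M(N)\log N)$ operations.*
2. *If $\mathbf F_n$ is triangular for the lexicographic order, with non-zero diagonal entries, the product of $\mathbf F_n^{-1}$ by a vector takes $O(\mathsf M(N)\log^2N)$ operations.*

*The algorithms use finitely many constants depending on $\mathbf F$ but not on $n$. The implied constants depend on $\mathbf F$.*

The proof occupies the rest of this section. We may assume that $\mathbb K$ is algebraically closed: our constants will lie in a finite extension, where each operation has bounded cost.

### 3.3 Recurrences

Let $z=(z_1,\dots,z_D)$ and $\mathcal A=\mathbb K[z]$. For $v\in\mathbb Z^D$, let $S^v$ be the shift $y(z)\mapsto y(z+v)$. A *difference module* is an $\mathcal A$-module with a compatible action of these shifts.

For a finite subset $\mathcal U$ of such a module, let $\mathcal F_k(\mathcal U)$ be the span of the elements $z^\alpha S^vm$ with $m\in\mathcal U$, $|\alpha|\le k$ and $\|v\|_\infty\le k$. The module is *small* if $\dim\mathcal F_k(\mathcal U)=O(k^D)$ for every $\mathcal U$. It is enough to check this on generators, and the property passes to submodules and quotients. A sequence $\mathbb Z^D\to\mathbb K$ is *holonomic* if it generates a small module. This notion is invariant under affine automorphisms of $\mathbb Z^D$.

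**Lemma 3.** *The coefficient sequence of a D-finite series, extended by zero, is holonomic. The restriction of a holonomic sequence to the hyperplane $z_D=0$ is holonomic.*

**Proof.** On a series in $x_1,\dots,x_D$, the variable $z_l$ acts as $x_l\partial_l$ and $S^v$ acts as $x^{-v}$. Choose a basis of the span of the derivatives that contains the series. Let $p$ be a common denominator for the matrices of the $x_l\partial_l$ in this basis. The coordinates of any element of $\mathcal F_k$ are then polynomials of degree $O(k)$ divided by $(x_1\cdots x_D\,p)^k$. This proves the first claim.

Let $\bar y$ be the restriction of $y$. Choose elements $w_l\in\mathcal F_k(y)$ whose restrictions form a basis of $\mathcal F_k(\bar y)$. The sequences
$$\binom{z_D}{a}\,w_l(z_1,\dots,z_{D-1},z_D-a),\qquad 0\le a\le k,$$
lie in $\mathcal F_{2k}(y)$. They are linearly independent: in a relation, set $z_D$ equal to the least $a$ that occurs. Hence $(k+1)\dim\mathcal F_k(\bar y)=O(k^D)$. ∎

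A *form* is a polynomial $\lambda(z)=\lambda'(z)+c$, where $c\in\mathbb K$ and $\lambda'\ne0$ is linear with coprime integer coefficients. Let $\Sigma$ be the set of products of forms and $\mathcal A'=\Sigma^{-1}\mathcal A$.

**Lemma 4.** *If a small module $\mathcal N$ is a torsion $\mathcal A$-module, then $\Sigma^{-1}\mathcal N=0$.*

**Proof.** Otherwise $\mathcal N$ has an associated prime $\mathfrak p=\operatorname{Ann}(m)$ that is non-zero and disjoint from $\Sigma$. Let $\Gamma\subset\mathbb Z^D$ be its stabilizer, of rank $\rho$.

The variety of $\mathfrak p$ is invariant under the linear span of $\Gamma$. If it had dimension $\rho$, it would be a translate of this span, and $\mathfrak p$ would contain a form. So its dimension is at least $\rho+1$.

For $v$ in distinct cosets of $\Gamma$, the primes $S^v\mathfrak p$ are pairwise incomparable. The submodules $\mathcal A\,S^vm\simeq\mathcal A/S^v\mathfrak p$ are therefore in direct sum. The vectors with $\|v\|_\infty\le k$ meet $\Omega(k^{D-\rho})$ cosets, and each coset contributes $\Omega(k^{\rho+1})$ to $\dim\mathcal F_k(m)$. This contradicts smallness. ∎

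**Lemma 5.** *If $\mathcal M$ is generated by a holonomic sequence $y$, then $\Sigma^{-1}\mathcal M$ is a finitely generated projective $\mathcal A'$-module.*

**Proof.** Let $V=\mathbb K(z)\otimes_{\mathcal A}\mathcal M$. If $r$ elements of $\mathcal F_{k_0}(y)$ are independent in $V$, then $r\binom{k+D}{D}\le\dim\mathcal F_{k+k_0}(y)$ for all $k$. Letting $k$ grow bounds $r$, so $V$ has finite dimension.

We construct a finitely generated, shift-invariant $\mathcal A'$-module $\Lambda$ that spans $V$. Let $\mathcal L$ be the $\mathcal A'$-span of a basis of $V$. Choose a non-zero polynomial $f$ such that $\mathcal L[1/f]=(S^e\mathcal L)[1/f]$ for all unit steps $e$, that is, all coordinate vectors and their opposites.

Let $p$ be a prime of the factorial ring $\mathcal A'$. It is given by an irreducible polynomial that is not proportional to a form, so its stabilizer $\Gamma$ has rank at most $D-2$. The localizations $(S^v\mathcal L)_p$ and $(S^{v+e}\mathcal L)_p$ coincide unless $p$ divides $S^vf$. This happens only for $v$ in finitely many cosets of $\Gamma$.

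These cosets lie within a bounded distance of a subspace of codimension at least 2. Two lattice points far from this subspace can thus be joined by unit steps that avoid them. Hence $(S^v\mathcal L)_p$ takes a single value $\Lambda_p$ for all $v$ outside finitely many cosets of $\Gamma$. By construction, $S^v\Lambda_p=\Lambda_{S^vp}$.

If no translate of $p$ divides $f$, then $\Lambda_p=\mathcal L_p$. The other primes form finitely many orbits. In such an orbit,
$$\Lambda_{S^vp}=S^v\big((S^{-v}\mathcal L)_p\big)=\mathcal L_{S^vp}$$
for $v$ outside finitely many cosets. So $\Lambda_p=\mathcal L_p$ for all but finitely many $p$. The invariant module $\Lambda=\bigcap_p\Lambda_p$ therefore lies between $h\mathcal L$ and $h^{-1}\mathcal L$ for some polynomial $h\ne0$, as required. (For $D=1$, the ring $\mathcal A'$ is a field and $\Lambda=V$.)

The kernel of $\mathcal M\to V$ and the image of $\mathcal M$ in $V/\Lambda$ are small torsion modules. By Lemma 4, $\Sigma^{-1}\mathcal M$ embeds in $\Lambda$, so it is finitely generated.

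Finally, its first non-zero Fitting ideal is shift-invariant. A non-zero polynomial of least degree in this ideal has vanishing differences, so it is constant. The ideal is thus $\mathcal A'$, and the module is projective. ∎

**Proposition 2.** *Let $y$ be holonomic. There are a column $Y$ of sequences with first entry $y$, square matrices $T_v$ over $\mathbb K(z)$ for $v\in\mathbb Z^D$, an element $b\in\Sigma$ and an integer $\mu$ with the following properties.*

1. *$T_{v+w}(z)=T_w(z+v)\,T_v(z)$ for all $v,w$.*
2. *The matrix $T_v\prod_\lambda\prod_k(\lambda+k)^\mu$ is polynomial. Here $\lambda$ runs over the factors of $b$, and $k$ over the integers within distance $\mu$ of the interval between $0$ and $\lambda'(v)$.*
3. *If $e$ is zero or a unit step, then $bT_e$ is polynomial, and $Y(z+e)=T_e(z)Y(z)$ at every $z\in\mathbb Z^D$ with $b(z)\ne0$.*

**Proof.** Choose generators $y_1=y,\dots,y_s\in\mathcal M$ of $\Sigma^{-1}\mathcal M$, and let $Y$ be their column. By Lemma 5, the surjection $\mathcal A'^s\to\Sigma^{-1}\mathcal M$ has a linear section $\iota$. Let $T_v$ have rows $\iota(S^vy_l)$.

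Then $S^vY=T_vY$ in $\Sigma^{-1}\mathcal M$. Applying $\iota$ to $S^{v+w}Y=T_w(z+v)\,S^vY$ gives property 1. Clearing denominators in finitely many identities gives $b$ and property 3.

For property 2, we factor $T_v$ along two paths. A path of unit steps that stays within distance $D$ of the segment $[0,v]$ shows that all poles are among those listed, for $\mu$ large.

To bound their orders, choose a basis of $\mathbb Z^D$ on which no $\lambda'$ vanishes. If $w$ is a basis vector or its opposite and $m\ge1$, then $T_{mw}$ is a product of translates of $T_w$ by distinct multiples of $w$. Translation by $w$ moves every pole of $T_w$, so a given form is a pole of a bounded number of these translates. Every $T_v$ with $v\neq0$ is a product of at most $D$ translates of such matrices $T_{mw}$. ∎

### 3.4 Deformation

For $\alpha\in\mathbb K[\varepsilon]\setminus\mathbb K$ and $m\in\mathbb Z$, define $(\alpha)_m$ by $(\alpha)_0=1$ and $(\alpha)_{m+1}=(\alpha+m)(\alpha)_m$. At most one factor $\alpha+m$ vanishes at $\varepsilon=0$, so the $\varepsilon$-adic valuation of $(\alpha)_m$ is bounded independently of $m$. A *gamma factor* is a sequence $(\alpha)_{\lambda(z)}^{\pm1}$, where $\lambda$ is a form with integer constant term.

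**Definition.** Let the $T_v$ satisfy properties 1 and 2 of Proposition 2. Let $\gamma\in\mathbb K^D$ satisfy $\lambda'(\gamma)\neq0$ for all factors $\lambda$ of $b$. For $z_0\in\mathbb Z^D$ and a constant vector $Y_0$, put
$$Y_\varepsilon(z)=T_{z-z_0}(z_0+\varepsilon\gamma)\,Y_0 .$$
A *deformed term* is the product of the first entry of $Y_\varepsilon$ by finitely many gamma factors.

By property 2, the matrices $T_v(z+\varepsilon\gamma)$ are defined for all $z,v\in\mathbb Z^D$, and their valuations have a uniform lower bound. By property 1,
$$Y_\varepsilon(z+v)=T_v(z+\varepsilon\gamma)\,Y_\varepsilon(z) \tag{4}$$
holds at every lattice point.

**Proposition 3.** *Every holonomic sequence is a finite sum of sequences $\tau|_{\varepsilon=0}$, where each $\tau$ is a deformed term whose values have no pole at $\varepsilon=0$.*

**Proof.** Let $\mathcal C$ be the vector space of such sums. For a form $\lambda$ with integer constant term, consider
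$$\chi_\lambda(z)=\frac{(1+\varepsilon)_{\lambda(z)}}{(1+\varepsilon^2)_{\lambda(z)}} .$$
It equals $1+O(\varepsilon)$ when $\lambda(z)\ge0$, and it has valuation 1 otherwise. So $\mathcal C$ is stable under multiplication by the indicator of a half-space, and hence by that of a hyperplane or its complement.

We argue by induction on $D$, the case $D=0$ being clear. Apply Proposition 2 to $y$. Only the factors $\lambda$ of $b$ with integer constant term can vanish on $\mathbb Z^D$. Fix a large integer $C$. A choice of signs for these factors defines a convex region, given by the inequalities $\pm\lambda(z)>C$.

Take a lattice point $z_0$ in such a region and let $Y_0=Y(z_0)$. Any lattice point $z$ of the region is joined to $z_0$ by unit steps that stay near the segment $[z_0,z]$, and so avoid the zeros of $b$. By property 3, $Y_\varepsilon(z)=Y(z)+O(\varepsilon)$.

Outside the region, $Y_\varepsilon$ has poles of bounded order. Multiply its first entry by a large power of the factors $\chi$ attached to the inequalities of the region. We obtain a deformed term without poles, whose limit is $y$ in the region and zero elsewhere.

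The remaining lattice points lie on finitely many hyperplanes. On each of them, the restriction of $y$ is holonomic by Lemma 3, so it has the required form by induction. We pull its deformed terms back along an affine projection of $\mathbb Z^D$ onto the hyperplane; they remain deformed terms. We then multiply by the indicator of the points of this hyperplane that lie on no earlier one. Summing all the pieces gives $y\in\mathcal C$. ∎

Next we remove the denominators from (4). Fix vectors $v_1,\dots,v_d\in\mathbb Z^D$. Call a column of sequences $Z$ *forward*, and a scalar sequence $G$ *backward*, if
$$Z(z+v_k)=P_k(z)Z(z),\qquad G(z)=p_k(z)G(z+v_k)\qquad(1\le k\le d) \tag{5}$$
for matrices $P_k$ and scalars $p_k$ that are polynomial in $z$ and $\varepsilon$.

**Lemma 6.** *Let $\tau$ be a deformed term. Suppose that, for each form $\lambda$ in its definition, the integers $\lambda'(v_k)$ are all non-negative or all non-positive. Then $\tau=GZ_1$, with $G$ backward and $Z$ forward. The values of $G$ and of the entries of $Z$ are products of fixed polynomials, gamma factors and entries of fixed shifts of $Y_\varepsilon$.*

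**Proof.** Under the sign condition, each gamma factor is forward or backward. Products of backward sequences are backward, and tensor products of forward columns are forward. It is therefore enough to treat the first entry of $Y_\varepsilon$.

Changing the signs of factors of $b$, we may assume that all $\lambda'(v_k)\ge0$. For $v$ in the monoid generated by the $v_k$, set
$$\kappa=\prod_\lambda\prod_{|k|\le\mu}(\lambda+k)^\mu,\qquad B_v(z)=\kappa(z+v)\,T_v(z)\prod_\lambda\prod_{0\le k<\lambda'(v)}(\lambda(z)+k)^\mu .$$
By property 2, $\kappa B_v$ is polynomial. Since $\mathcal A$ is Noetherian, the module spanned by the rows of all these $B_v$ is spanned by the rows of finitely many of them, say $B_{w_1},\dots,B_{w_m}$ with $w_1=0$.

Now put
$$H(z)=\prod_\lambda\big(\lambda(\varepsilon\gamma)\big)_{\lambda'(z)}^{\mu},\qquad X(z)=\kappa(z+\varepsilon\gamma)\,H(z)\,Y_\varepsilon(z).$$
Equation (4) gives $X(z+v)=H(z)\,B_v(z+\varepsilon\gamma)\,Y_\varepsilon(z)$. Hence the column $Z$ formed by $X(z+w_1),\dots,X(z+w_m)$ is forward.

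The first entry of $Y_\varepsilon$ is $Z_1/(\kappa(z+\varepsilon\gamma)H)$. This denominator is a product of gamma factors, because $\alpha+m=(\alpha)_{m+1}/(\alpha)_m$. We absorb the forward factors into $Z$ and collect the backward ones in $G$. ∎

### 3.5 Proof of Theorem 4

Take $D=2d$ and $z=(i,j)$. We round $n$ up to a power of 2, and set the added inputs or unknowns to zero.

**Proposition 4.** *After a precomputation of cost $O(N)$, the following holds. Let $I,J\subset\{0,\dots,n-1\}^d$ be equal or adjacent boxes with the same side lengths $n_1\le\dots\le n_d$, all powers of 2. With $N'=n_1\cdots n_d$, the sums $\sum_{j\in J}F_{i,j}a_j$ for all $i\in I$ can be computed in $O(\mathsf M(N')\log(2N'))$ operations.*

**Proof.** By Lemma 3 and Proposition 3, we may replace $F_{i,j}$ by the limit of a single deformed term $\tau$.

*Coordinates.* Let $e_1,\dots,e_d$ be the coordinate vectors of the index $j$. For a large integer $C$, put $v_d=e_d$ and $v_k=e_k+Cv_{k+1}$. For each form $\lambda$ of $\tau$, the non-zero values $\lambda'(v_k)$ all have the sign of the last non-zero $\lambda'(e_k)$. So Lemma 6 applies.

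The valuations of $G$ and $Z$ are bounded below. After scaling, we may write $\tau=\varepsilon^{-\nu}GZ_1$, where $\nu\ge0$ is constant and $G$ and $Z$ take values in $\mathbb K[[\varepsilon]]$.

The coordinates of $j$ in the basis $(v_k)$ are $j_k-Cj_{k-1}$, with $j_0=0$. Since $n_{k-1}\le n_k$, the set $J$ lies in a box $J'$ for this basis with sides $C'n_k$, where $C'$ is a constant power of 2. We put $a_j=0$ outside $J$.

*Divide and conquer.* For $m=1,2,4,\dots,C'n_d$, cut $J'$ into cells with sides $m_k=\min(m,C'n_k)$. A cell $B$ has a lower corner $j^-$ and an upper corner $j^+=j^-+\sum m_kv_k$. We compute a row $W_B$ of polynomials in $i$ and $\varepsilon$ such that
$$\sum_{j\in B}a_j\,G(i,j)\,Z_1(i,j)=G(i,j^+)\,W_B(i)\,Z(i,j^-). \tag{6}$$
For each edge of a cell, we also keep the products of the $P_k$ and of the $p_k$ along that edge. For $m=1$, all these data come directly from (5).

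An edge at scale $2m$ consists of one or two edges at scale $m$, so its data take at most one product each. A cell $B$ at scale $2m$ consists of at most $2^d$ cells $B'$, and we set
$$W_B=\sum_{B'}p_{B'}\,W_{B'}\,P_{B'} .$$
Here $P_{B'}$ carries $Z$ from the lower corner of $B$ to that of $B'$. The scalar $p_{B'}$ carries $G$ from the upper corner of $B$ back to that of $B'$. Each is a product of at most $d$ edge data. This preserves (6) and involves no division. By induction, all degrees in $i$ at scale $m$ are $O(m)$.

*Cost.* Write $I=I_1\times\dots\times I_d$. We compute modulo $\varepsilon^{\nu+1}$ and modulo the polynomials $\prod_{c\in I_k}(i_k-c)$, which are built in $O(\mathsf M(N')\log(2N'))$ operations.

At scale $m$, a polynomial has $O(s_m)$ coefficients, where $s_m=\prod_k\min(m,n_k)$. By Kronecker substitution and fast division, a reduced product costs $O(\mathsf M(s_m))$. There are $O(N'/s_m)$ cells, so each of the $O(\log(2N'))$ scales costs $O(\mathsf M(N'))$.

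At the end we evaluate $W_{J'}$ on the grid $I$, one variable at a time, in $O(\mathsf M(N')\log(2N'))$ operations. The required sums are the coefficients of $\varepsilon^\nu$ in (6).

*Values at the corners.* It remains to compute $G(i,j^+)$ and $Z(i,j^-)$ for $i\in I$, to bounded precision in $\varepsilon$. The precomputation tabulates the symbols $(\alpha)_m$ for $|m|=O(n)$. It also tabulates $Y_\varepsilon$ at the $N$ diagonal points $(i,i)$, using (4) with unit steps. Starting from a diagonal point, $O(N')$ further unit steps reach all the values of $Y_\varepsilon$ that we need.

Each step is truncated at a fixed order $\varepsilon^\beta$, and so costs $O(1)$. The loss of precision does not grow along the way. Indeed, an error $\delta$ made at $z$ contributes exactly $T_{z'-z}(z+\varepsilon\gamma)\delta$ at a later point $z'$, and the valuations of these matrices have a uniform lower bound. A constant $\beta$ is therefore enough. ∎

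Taking $I=J=\{0,\dots,n-1\}^d$ proves the first part of Theorem 4.

For the second part, we use block substitution. To solve the system on a box with sides $(1,\dots,1,m,n,\dots,n)$, where $m>1$, we halve the side of length $m$. We solve on one half, subtract the product by the off-diagonal block, and solve on the other half.

Proposition 4 applies to this block. At the leaves, it also gives each diagonal entry in $O(1)$ operations; leaves added by rounding are skipped. The recursion has $O(\log N)$ levels, each of total cost $O(\mathsf M(N)\log N)$. ∎

## 4. Applications

**Sheffer sequences.** In characteristic zero, these have exponential generating series $v(t)\exp(xh(t))$, with $v(0)\ne0$, $h(0)=0$ and $h'(0)\neq0$. Given $v$ and $h$ modulo $t^n$, Theorem 3 performs both conversions in border complexity $O(\mathsf M(n))$.

This covers the families for which [6, Table 4] needs $O(\mathsf M(n)\log n)$ operations, such as the falling factorials and the Bell, Poisson–Charlier, Meixner and Meixner–Pollaczek polynomials. For an orthogonal family given by an arbitrary recurrence, the proof of Corollary 1 shows instead that $\Omega(n\log n)$ nonscalar operations are needed, even in the limit.

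**Jack polynomials.** Fix the number $d$ of variables and a positive value of the Jack parameter; the value 2 gives zonal polynomials. By the tableau formula [20, Chap. VI, §§7 and 10], the coefficient of $x^i$ in the Jack polynomial $P_j$ is a finite sum over Gelfand–Tsetlin patterns. Its summand is a fixed product of factors $\Gamma(\ell+c)^{\pm1}$, where $c>0$ and the integer linear form $\ell$ is non-negative on the cone of patterns. Such sums have D-finite generating series [18, 23].

We keep the entries for which $i$ and $j$ are both partitions, and put 1 on the rest of the diagonal. This preserves D-finiteness and gives a unitriangular matrix for the lexicographic order. For partitions with parts less than $n$, Theorem 4 therefore converts from Jack polynomials to monomial symmetric functions in $O(\mathsf M(n^d)\log n)$ operations, and back in $O(\mathsf M(n^d)\log^2n)$.

## 5. Discussion

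Whether composition can be done exactly in $O(\mathsf M(n))$ operations remains open. In characteristic zero, the coefficient $U_k$ of Figure 1 generally has a pole of order $k$ in $\varepsilon$. A direct simulation thus needs about $n$ terms in $\varepsilon$, and a floating-point run suffers the corresponding cancellation.

Theorem 1 does limit how a negative answer could be proved. A lower bound that grows faster than $\mathsf M(n)$, or a superlinear nonscalar one, cannot come from any method that also applies to border complexity. This rules out the degree bound.

For Theorem 4, we have only shown that the recurrences (5) exist. Computing them from differential equations for $\mathbf F$, and bounding their size, is the next step towards an implementation.
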